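# An Exact Convergence Criterion for Mirror Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror belief propagation (mBP) performs inference in a graphical model when the marginals of some variables are imposed. Martin, Lasgouttes and Furtlehner proved that it converges on trees of binary variables with at most two observed leaves. We replace the number of observed leaves by an effective number $\lambda$, the supremum over external fields of the largest eigenvalue of their correlation matrix. On every Ising tree, and more generally on every tree whose observed leaves have a totally positive law, undamped mBP converges for all observations and all asynchronous schedules if and only if $\lambda\le2$. For Ising trees of maximal degree $d$, this gives the optimal condition $\tanh|J|\le(2d-3)^{-1/2}$, whatever the number of observed nodes. We also obtain exact criteria on graphs with cycles, for ferromagnetic models and for models without local fields. Finally, we prove that a local rule with the same fixed points converges on all Ising trees, without damping and with unbounded delays.

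## 1 Introduction

In a partially observed network, a measurement does not always reveal the state of a variable. It may only prescribe its distribution. This happens in the latent Ising model for road traffic of Martin, Lasgouttes and Furtlehner [1], who designed mirror belief propagation (mBP) to handle such constraints. Their convergence result [1, Proposition 5] applies when cutting the graph at the observed nodes leaves trees with at most two observed leaves each. It leaves the case of three leaves undecided, and their experiments show convergence problems on trees of high connectivity.

The guarantees known for more leaves depend on the order of the updates. If the observed leaves of a tree are treated one at a time, with messages refreshed in between, mBP reduces to iterative proportional fitting and converges (Teh and Welling [2], Haasler et al. [3]). Rates for such sequential schemes are given by Carlier [4] and Fan et al. [5]. Simultaneous updates converge if they are damped by the number of constraints (Darroch and Ratcliff [6]). For two marginals, Kulcsar et al. [7] allow bounded delays. Without imposed marginals, the spectral condition of Mooij and Kappen [8] is sufficient on general graphs. We know of no earlier necessary and sufficient condition for undamped mBP on a given model.

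We address three questions:

- (i) Which property of a tree makes mBP converge regardless of the order of the updates?
- (ii) What becomes of this property when the graph has cycles?
- (iii) When it fails, can the fixed point still be reached without damping or coordination?

The answer to the first question involves a quantity from the theory of sampling, where it appears as spectral independence [9] and fractional log-concavity [10]. We also use a known principle: a monotone system under negative feedback converges if an associated map has no orbit of period two (see Enciso, Smith and Sontag [11]). The new step is Lemma 6, which rules out these orbits by a variance inequality, up to and including the threshold of local instability.

Section 2 fixes the algorithm and the notion of convergence. Section 3 answers question (i) and contains the main result. Sections 4 and 5 deal with questions (ii) and (iii). The two longer proofs are in the Appendix.

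## 2 The mirror BP algorithm

### 2.1 Update rules

Consider a finite factor graph whose variables $\sigma_i$, $i\in\mathbb V$, take values in finite ordered alphabets. Their law is proportional to $\prod_a\psi_a(\mathbf s_a)\prod_i\phi_i(s_i)$, and all potentials are strictly positive. A marginal $b_i^*$ is imposed at each $i\in\mathbb V^*$. Up to normalization, the updates of [1] are

$$m_{a\to i}(s_i)\leftarrow\sum_{\mathbf s_{a\setminus i}}\psi_a(\mathbf s_a)\prod_{j\in a\setminus i}n_{j\to a}(s_j),\tag{1}$$

$$n_{i\to a}\leftarrow\phi_i\prod_{a'\ni i,\ a'\ne a}m_{a'\to i}\quad(i\notin\mathbb V^*),\qquad n_{i\to a}\leftarrow\frac{b_i^*}{m_{a\to i}}\quad(i\in\mathbb V^*).\tag{2}$$

No message crosses an observed node. As in [1], we replace each observed node by one clone per adjacent factor, and we work on one connected component of the resulting graph. The clones are leaves. We call them *mirrors*, number them $1,\dots,k$, and set $\phi_i=1$ on them. The messages sent and received by mirror $i$ are written $n_i$ and $m_i$.

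An *observation* is any family $(b_1^*,\dots,b_k^*)$ of positive probability vectors. Two clones of one variable may thus receive different marginals. Our necessary conditions refer to this setting, while the sufficient ones apply a fortiori to the original graph.

The *field* of a positive vector $p$ on $\{0,\dots,q-1\}$ is the vector

$$\Bigl(\tfrac12\log\frac{p(s)}{p(s-1)}\Bigr)_{1\le s<q}.$$

It determines $p$ up to normalization and turns products into sums. Fields are compared coordinatewise. We write $h=(h_i)$ for the fields of the $n_i$, and $\beta=(\beta_i)$ for those of the $b_i^*$.

### 2.2 Schedules

We use the totally asynchronous model of Bertsekas and Tsitsiklis [12].

**Definition 1.** A *schedule* specifies which messages are updated at each time $t\ge1$, and at which earlier time each input of each update is read. Every message must be updated infinitely often, and the reading times must tend to infinity with $t$. The initial messages are arbitrary positive vectors, given at finitely many times $t\le0$.

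This includes parallel and sequential updates. On a tree it also includes the *two-pass schedule*, which alternates the usual inward and outward BP passes, with the $n_i$ held fixed, and an update of all the mirrors.

**Definition 2.** For a given observation, mBP is *convergent* if it has a unique fixed point and, under every schedule, the fields of the messages tend to it uniformly in the initial messages.

Since finitely many updates form a continuous map, the fixed point is then also Lyapunov stable under each schedule.

Fix a schedule. For a coordinate $y$ of the field of a message, set

$$\overline y=\limsup_{t\to\infty}\ \sup y(t),\qquad \underline y=\liminf_{t\to\infty}\ \inf y(t),\tag{3}$$

where the inner supremum and infimum are over all initial messages. To prove that mBP is convergent, it suffices to show that $\overline y$ and $\underline y$ are always finite and equal. Their common values then form a fixed point by continuity. There is no other, because every fixed point gives a constant run.

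## 3 An exact criterion on trees

In this section the component is a tree with $k\ge1$ mirrors, and $P$ is the marginal law of $(\sigma_1,\dots,\sigma_k)$ in the model on this tree.

### 3.1 The effective number of observed leaves

For positive vectors $n=(n_1,\dots,n_k)$, let $P_n(\mathbf s)\propto P(\mathbf s)\prod_in_i(s_i)$.

**Definition 3.** The *effective number of observed leaves* is the smallest constant $\lambda$ such that

$$\operatorname{Var}_{P_n}\Bigl(\sum_{i=1}^kg_i(\sigma_i)\Bigr)\le\lambda\sum_{i=1}^k\operatorname{Var}_{P_n}g_i(\sigma_i)\tag{4}$$

for all $n$ and all real functions $g_1,\dots,g_k$.

The Cauchy–Schwarz inequality gives $\lambda\le k$, and independent leaves give $\lambda=1$. For binary mirrors, $\lambda$ is the supremum over $n$ of the largest eigenvalue of their correlation matrix under $P_n$.

We call $P$ *totally positive* if, for some ordering of each alphabet,

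$$P(\mathbf s\vee\mathbf s')\,P(\mathbf s\wedge\mathbf s')\ge P(\mathbf s)\,P(\mathbf s')\quad\text{for all }\mathbf s,\mathbf s'.$$

Fields are then taken with respect to these orderings. The property clearly passes to every $P_n$. We use two facts from Karlin and Rinott [13]. First, marginals of a totally positive law are totally positive. Second, under such a law, $\mathbb E[F(\boldsymbol\sigma)\mid\sigma_i=s]$ is nondecreasing in $s$ whenever $F$ is nondecreasing.

**Proposition 1.** *Suppose that $P$ is totally positive. The following are equivalent:*

- *(a) mBP is convergent for every observation;*
- *(b) the two-pass schedule converges for every observation and all initial messages;*
- *(c) $\lambda\le2$.*

*Proof.* See Appendix. ∎

The factors may have any order, and no sign condition is put on the unobserved part of the tree. Any positive law of two binary variables is totally positive, after possibly exchanging the two states of one variable. Since $\lambda\le k$, Proposition 1 contains [1, Proposition 5] for positive potentials.

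**Remark 1.** The implication from (c) to (a) extends to marginals $b_i^*$ with zeros, such as hard evidence. One restricts each alphabet to the support of $b_i^*$. The restricted law is a limit of laws $P_n$, so it inherits (4) and total positivity.

### 3.2 Ising trees

An Ising model has spins $\pm1$ and a law proportional to $\exp(\sum_{vw}J_{vw}\sigma_v\sigma_w+\sum_v\ell_v\sigma_v)$, with $J_{vw}\ne0$ on the edges. Put

$$\theta_{vw}=\tanh|J_{vw}|,\qquad f_{vw}(x)=\operatorname{artanh}(\tanh J_{vw}\,\tanh x).$$

Let $x_{v\to w}$ be the field sent by $v$ to the factor $vw$, and $u_{v\to w}$ the field that this factor sends to $w$. On any graph, (1)–(2) become

$$u_{v\to w}\leftarrow f_{vw}(x_{v\to w}),\qquad x_{v\to w}\leftarrow\begin{cases}\ell_v+\sum_{z\ne w}u_{z\to v}&\text{if $v$ is unobserved},\\ \beta_v-u_{w\to v}&\text{if $v$ is a mirror}.\end{cases}\tag{5}$$

The two-spin law proportional to $\exp(J_{vw}\sigma_v\sigma_w+x\sigma_v+x'\sigma_w)$ has marginal fields $H_v=x+f_{vw}(x')$ and $H_w=x'+f_{vw}(x)$. Let $c_{vw}$ be its correlation coefficient. The derivative of $\tanh H_w$ in $x$ is the covariance of the two spins, so

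$$f_{vw}'(x)=c_{vw}\frac{\cosh H_w}{\cosh H_v},\qquad c_{vw}^2=f_{vw}'(x)f_{vw}'(x')\le\theta_{vw}^2.\tag{6}$$

On a tree, all couplings can be made positive by flipping spins. The law is then totally positive. Proposition 1 therefore applies to **every Ising tree**, whatever its signs and local fields.

**Proposition 2.** *Consider an Ising tree. Let $C_{ij}$ be the product of the $\theta_{vw}$ along the path between the mirrors $i$ and $j$, with $C_{ii}=1$.*

- *(a) One has $\lambda\le\lambda_{\max}(C)$, with equality if $\ell=0$.*
- *(b) Suppose that all degrees are at most $d$, with $d\ge2$, and that all $\theta_{vw}\le\theta$. If $(2d-3)\theta^2\le1$, then mBP is convergent for every observation, whatever the number and position of the mirrors.*
- *(c) If $d\ge3$, $\theta<1$ and $(2d-3)\theta^2>1$, there is such a tree on which the two-pass schedule fails to converge.*

*Proof.* Multiply the law of the tree by $\prod_in_i$, and let $\xi_v$ be the spins, centered and scaled to unit variance. A function of one spin is affine. By the Markov property, correlations are therefore products of the $c_{vw}$ along paths.

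(a) By (6), the correlation matrix of the mirrors is dominated entrywise in absolute value by $C$. If $\ell=0$, $n_i\equiv1$ and the couplings have been made positive, it equals $C$.

(b) Root the tree at mirror $1$ and fix real numbers $a_1,\dots,a_k$. For a node $v\ne1$, sum over the mirrors in the subtree of $v$ to define

$$S_v=\sum_ia_i\xi_i,\qquad A_v=\sum_ia_i^2,\qquad y_v=\operatorname{Cov}(S_v,\xi_v).$$

We prove by induction that

$$\operatorname{Var}S_v+y_v^2\le2A_v.\tag{7}$$

Equality holds at a leaf, whether observed or not. At an interior node $v$ with children $w$,

$$y_v=\sum_wc_{vw}y_w,\qquad \operatorname{Var}S_v=\sum_w\operatorname{Var}S_w+y_v^2-\sum_wc_{vw}^2y_w^2.$$

The induction hypothesis gives

$$\operatorname{Var}S_v+y_v^2\le2A_v+2y_v^2-\sum_w(1+c_{vw}^2)y_w^2.$$

By Cauchy–Schwarz,

$$y_v^2\le\Bigl(\sum_w\frac{c_{vw}^2}{1+c_{vw}^2}\Bigr)\sum_w(1+c_{vw}^2)y_w^2.$$

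The first factor is at most $(d-1)\theta^2/(1+\theta^2)\le\frac12$, which proves (7). If $v$ is the neighbor of the root, then

$$\operatorname{Var}(a_1\xi_1+S_v)=a_1^2+2a_1c_{1v}y_v+\operatorname{Var}S_v\le2a_1^2+2A_v.$$

Hence $\lambda\le2$, and Proposition 1 applies.

(c) Take the complete $(d-1)$-ary tree of depth $D$, with all leaves observed, $\ell=0$ and $\theta_{vw}=\theta$. All rows of $C$ have the same sum, so

$$\lambda=1+\sum_{r=1}^D(d-2)(d-1)^{r-1}\theta^{2r}.$$

As $D\to\infty$, this either diverges or tends to $1+(d-2)\theta^2/(1-(d-1)\theta^2)>2$. ∎

For $d=2$, condition (b) always holds, and we recover the chain of [1]. For the connectivities $3$, $5$ and $10$ discussed in the experiments of [1], the thresholds on $\theta$ are $1/\sqrt3$, $1/\sqrt7$ and $1/\sqrt{17}$.

**Remark 2.** A star with three observed leaves, equal couplings and $\ell=0$ has $\lambda=1+2\theta^2$. It is convergent for every observation exactly when $\theta\le1/\sqrt2$. On a star, the parallel schedule interleaves two runs of the two-pass schedule, so it also fails above this value. The remark in [14, Section 3.2] that these updates converge with any message schedule therefore cannot be taken literally.

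## 4 Graphs with cycles

We now consider an Ising model on an arbitrary connected component. Given weights $\alpha$ on the directed edges, let $L[\alpha]$ be the following matrix. Its entry in row $v\to w$ and column $z\to v$ is $\alpha_{v\to w}$ if $u_{z\to v}$ enters $x_{v\to w}$ in (5), and all other entries are zero. It describes walks that turn back only at mirrors.

At a fixed point $u$, write $L(u)$ for this matrix with the weights $|f_{vw}'(x_{v\to w})|$. It is the entrywise absolute value of the Jacobian of the parallel update. We denote the spectral radius by $\rho$.

### 4.1 Ferromagnetic models

The next result says that a local test at the fixed points decides global convergence.

**Proposition 3.** *Suppose that all couplings are positive and that there is at least one mirror. The local fields are arbitrary. Then mBP is convergent for every observation if and only if $\rho(L(u))\le1$ at every fixed point $u$ of every observation. This condition remains necessary for couplings of arbitrary signs.*

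*Proof.* See Appendix. ∎

### 4.2 Couplings of arbitrary signs

For general signs, we adapt the contraction argument of [8]. The additional ingredient is an exact formula for the way a polarized observation weakens its edge. We leave aside the component made of two adjacent mirrors, which Proposition 1 covers.

On the edge joining a mirror $i$ to its neighbor $v$, define $\tilde\theta_{iv}=\tanh\tilde J_{iv}$ by

$$\sinh2\tilde J_{iv}=2\sqrt{b_i^*(+1)\,b_i^*(-1)}\ \sinh2|J_{iv}|.\tag{8}$$

On the other edges, set $\tilde\theta=\theta$. In all cases $\tilde\theta\le\theta$.

**Proposition 4.** *If $\rho(L[\tilde\theta])\le1$, then mBP is convergent for the given observation. If $\ell=0$, then mBP is convergent for every observation if and only if $\rho(L[\theta])\le1$.*

*Proof.* Let $F_\theta(x)=\operatorname{artanh}(\theta\tanh x)$. Its derivative is even and strictly decreasing on $[0,\infty)$. Hence $F_\theta$ maps an interval of half-length $e$ onto one of half-length at most $F_\theta(e)$, and $F_\theta(e)<\theta e$ for $e>0$.

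Set $e=(\overline u-\underline u)/2$, which is finite since $|f_{vw}|\le|J_{vw}|$. If $v$ and $w$ are both unobserved, (5) gives

$$e_{v\to w}\le F_{\theta_{vw}}\Bigl(\sum_{z\ne w}e_{z\to v}\Bigr).$$

Now let $i$ be a mirror with neighbor $v$, and drop the index $iv$. For a binary message, $1/m(\tau)\propto m(-\tau)$. The round trip from $v$ to $i$ and back therefore multiplies the message by the matrix

$$K(s,s')=\sum_{\tau=\pm1}b_i^*(\tau)e^{J\tau(s-s')}.$$

Its diagonal entries are $1$, and by (8) the product of its off-diagonal entries is $\cosh^22\tilde J$. Up to positive diagonal factors, $K$ is thus an Ising kernel whose coupling has hyperbolic tangent $-\tilde\theta^2$. Up to translations of its argument and of its value, the round trip acts on fields as $-F_{\tilde\theta^2}=-F_{\tilde\theta}\circ F_{\tilde\theta}$.

Redefine $e_{v\to i}$ as $F_{\tilde\theta}(\sum_{z\ne i}e_{z\to v})$. Then $e_{i\to v}\le F_{\tilde\theta}(e_{v\to i})$. Every positive coordinate of $e$ is now strictly smaller than the same coordinate of $L[\tilde\theta]e$. If $e\ne0$, it follows that $L[\tilde\theta]e\ge(1+\varepsilon)e$ for some $\varepsilon>0$, so $\rho(L[\tilde\theta])>1$. Hence $e=0$. The messages $u_{v\to i}$ then converge too, since their inputs do.

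For the second statement, sufficiency follows from $\tilde\theta\le\theta$. Conversely, when $\ell=0$ and $\beta=0$, the point $u=0$ is fixed and $L(0)=L[\theta]$. The necessity part of Proposition 3 applies. ∎

The case $\ell=0$ includes the latent Ising model of [1]. For continuous data, both encoding functions proposed there give uniform latent marginals, and hence no local fields.

## 5 Beyond the threshold

When mBP is not convergent, its fixed point is still the object to compute. It can be reached by letting each unobserved node treat *all* its neighbors as mirrors.

Given marginal fields $H_v$ and $H_w$, the two-mirror equations on the edge $vw$ are

$$u=f_{vw}(H_w-u'),\qquad u'=f_{vw}(H_v-u).$$

They have a unique solution because $|f_{vw}'|\le\theta_{vw}<1$. Write $u=U_{vw}(H_w,H_v)$. Each node stores a field $H_v$, equal to $\beta_v$ at a mirror. An unobserved node reads possibly outdated values $H_w$ from its neighbors and replaces $H_v$ by the solution $H$ of

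$$H=\ell_v+\sum_wU_{vw}(H_w,H).\tag{9}$$

The fixed points of (9) and (5) correspond through $u_{w\to v}=U_{vw}(H_w,H_v)$.

Rule (9) is the coordinate form of the belief optimization of Welling and Teh [15], whose descent property relies on up-to-date values. We show that it tolerates arbitrary schedules. The proof combines the monotonicity of the Bethe equations (see Weller and Jebara [16]), the index argument of Watanabe and Fukumizu [17], and a double cover as in Ruozzi and Jebara [18].

Let $B_0[\theta]$ be the restriction of $L[\theta]$ to the edges between unobserved nodes.

**Proposition 5.** *Suppose that $\rho(B_0[\theta])<1$, as is the case on every Ising tree. For every observation, mBP has a unique fixed point, and rule (9) converges to its marginal fields under every schedule, uniformly in the initial values.*

*Proof.* Implicit differentiation and (6) give

$$\frac{\partial U_{vw}}{\partial H_v}=-\frac{c_{vw}^2}{1-c_{vw}^2},\qquad\frac{\partial U_{vw}}{\partial H_w}=\frac{c_{vw}}{1-c_{vw}^2}\,\frac{\cosh H_v}{\cosh H_w}.\tag{10}$$

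Also $|U_{vw}|\le|J_{vw}|$. So (9) has a unique solution, which is bounded, continuous, and monotone in each $H_w$ with the sign of $J_{vw}$.

*Uniqueness.* Consider the map $H\mapsto(H_v-\ell_v-\sum_wU_{vw}(H_w,H_v))_v$ on the unobserved nodes. It is a bounded perturbation of the identity, so it has Brouwer degree $1$. By (10), its Jacobian is similar to $A(c)$ plus a nonnegative diagonal matrix coming from the mirrors. Here $A(c)$ is the symmetric matrix defined by

$$(A(c)y)_v=y_v-\sum_{w\text{ unobserved}}z_{w\to v},\qquad z_{w\to v}=\frac{c_{vw}y_w-c_{vw}^2y_v}{1-c_{vw}^2}.$$

One checks that $z_{w\to v}=c_{vw}(y_w-z_{v\to w})$. If $A(c)y=0$, then $z=B_0[c]z$. Since $|c|\le\theta$, this forces $z=0$ and then $y=0$. The same holds for $A(tc)$ with $0\le t\le1$, and $A(0)=I$, so $A(c)$ is positive definite. Every zero of the map thus has index $+1$, and there is exactly one.

*Convergence.* Let $\Psi_v(X,Y)$ be the solution of (9) when $H_w=X_w$ for $J_{vw}>0$ and $H_w=Y_w$ for $J_{vw}<0$, the mirrors keeping their values. The bounds (3) satisfy

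$$\overline H\le\Psi(\overline H,\underline H),\qquad\underline H\ge\Psi(\underline H,\overline H).$$

Iterate $(X,Y)\mapsto(\Psi(X,Y),\Psi(Y,X))$ from $(\overline H,\underline H)$. The first component increases and the second decreases. They converge to a fixed pair with $X\ge\overline H\ge\underline H\ge Y$.

Take two copies of each node. Join them within each copy along positive edges and across the copies along negative edges, keeping all couplings, local fields and observations. Both $(X,Y)$ and $(Y,X)$ are fixed points of (9) on this double cover. Walks lift uniquely to the cover, so the powers of $B_0[\theta]$ keep their row sums, and $\rho(B_0[\theta])$ is unchanged. Uniqueness on the cover gives $X=Y$, whence $\overline H=\underline H$. ∎

The hypothesis is the condition of [8] for the unobserved graph alone. It involves neither the number of mirrors nor the strength of their couplings.

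## 6 Conclusion

The constant two in the theorem of [1] is an exact threshold once it is applied to the effective number $\lambda$ of observed leaves. This decides convergence for all observations and schedules on every Ising tree. Propositions 3 and 4 do the same on graphs with cycles, for ferromagnetic models and for models without local fields.

We have not obtained an exact criterion for trees without total positivity, or for frustrated graphs with local fields. Moreover, when our criteria fail, mBP may still converge for a particular observation or a particular schedule.

## Appendix: Proofs of Propositions 1 and 3

We first treat the rest of the graph as a black box. When the mirrors send messages $n$ with fields $h$, it returns messages $m_i(n)$ with fields $G_i(h)$. Let $b_i(n)\propto n_im_i(n)$ be the normalized beliefs, whose fields are $h_i+G_i(h)$. For functions $g=(g_i)$, put

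$$\chi_n(g)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\sum_i\bigl\langle b_i(ne^{\varepsilon g}),g_i\bigr\rangle,\qquad\text{where }\langle p,g\rangle=\sum_sp(s)g(s).$$

**Lemma 6.** *Suppose that $G$ is bounded, real analytic and nondecreasing, and that*

$$\chi_n(g)\le2\sum_i\operatorname{Var}_{b_i(n)}g_i\quad\text{for all $n$ and $g$}.\tag{11}$$

*If $\overline h\ge\underline h$ satisfy*

$$\overline h\le\beta-G(\underline h),\qquad\underline h\ge\beta-G(\overline h),\tag{12}$$

*then $\overline h=\underline h$.*

*Proof.* Iterate $(X,Y)\mapsto(\beta-G(Y),\beta-G(X))$ from $(\overline h,\underline h)$. By (12) and monotonicity, the first component increases and the second decreases. Both are bounded. Their limits satisfy $X\ge\overline h\ge\underline h\ge Y$ and

$$X+G(Y)=\beta=Y+G(X).$$

It suffices to prove that $X=Y$.

Let $n$ and $n'$ have fields $Y$ and $X$, and put $p_i=b_i(n)$ and $p_i'=b_i(n')$. Since $G(X)-G(Y)=X-Y$, the fields of $p'$ and $p$ differ by $2(X-Y)$. In other words,

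$$p_i'/p_i\propto(n_i'/n_i)^2.\tag{13}$$

Suppose that $X\ne Y$, so that $p\ne p'$. Set $q_i^t=(1-t)p_i+tp_i'$. Let $t_*\in(1,\infty)$ be the first positive time at which some coordinate $q_i^t(s)$ vanishes. For $0\le t<t_*$, define

$$n_i^t=n_i\sqrt{q_i^t/p_i},\qquad w_i^t=\frac{p_i'-p_i}{q_i^t},\qquad\kappa(t)=\sum_i\langle b_i(n^t),w_i^t\rangle.$$

We have $n^0=n$, and $n_i^1\propto n_i'$ by (13). Thus $b_i(n^t)=q_i^t$ at $t=0$ and at $t=1$. Since each $p_i'-p_i$ sums to zero, $\kappa(0)=\kappa(1)=0$.

Moreover, $\partial_t\log n_i^t=w_i^t/2$ and $\partial_tw_i^t=-(w_i^t)^2$. By (11),

$$\kappa'(t)=\tfrac12\chi_{n^t}(w^t)-\sum_i\langle b_i(n^t),(w_i^t)^2\rangle\le-\sum_i\langle b_i(n^t),w_i^t\rangle^2\le0.$$

So $\kappa$ vanishes on $[0,1]$, and by analyticity on all of $[0,t_*)$.

On the other hand, $G$ is bounded, so $b_i(n^t)(s)\ge\delta\sqrt{q_i^t(s)}$ for a constant $\delta>0$. Let $t\uparrow t_*$. If $q_i^{t_*}(s)=0$, then $p_i'(s)<p_i(s)$, and

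$$b_i(n^t)(s)\,w_i^t(s)\le-\delta\,\frac{p_i(s)-p_i'(s)}{\sqrt{q_i^t(s)}}\longrightarrow-\infty.$$

All the other terms of $\kappa(t)$ stay bounded. Hence $\kappa(t)\to-\infty$, a contradiction. ∎

**Proof of Proposition 1.** On a tree, BP with fixed mirror messages returns

$$m_i(n)(s)\propto\sum_{\mathbf s:\,s_i=s}P(\mathbf s)\prod_{j\ne i}n_j(s_j).$$

The corresponding map $G$ is analytic, and it is bounded because $P$ is positive. If $h'\ge h$, then each ratio $n_j'/n_j$ is nondecreasing. By total positivity of $P_n$,

$$\frac{m_i(n')(s)}{m_i(n)(s)}\propto\mathbb E_{P_n}\Bigl[\prod_{j\ne i}\frac{n_j'}{n_j}(\sigma_j)\Bigm|\sigma_i=s\Bigr]$$

is nondecreasing in $s$. So $G$ is nondecreasing. Finally, $b_i(n)$ is the $i$-th marginal of $P_n$, which gives $\chi_n(g)=\operatorname{Var}_{P_n}(\sum_ig_i)$. Condition (11) is therefore exactly $\lambda\le2$.

*(c) implies (a).* Fix a schedule and a time $T$. After some time that does not depend on the initial messages, every message other than the $n_i$ equals the exact BP message computed from values $n_j(\tau_j)$ with $\tau_j\ge T$. Here $j$ ranges over the mirrors in the subtree behind that message. This follows by induction on the height of the subtree, because each mirror lies behind at most one input of an update.

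Consequently, for large $t$,

$$h_i(t)=\beta_i-G_i\bigl((h_j(\tau_{ij}(t)))_{j\ne i}\bigr),\qquad\tau_{ij}(t)\to\infty.$$

The bounds $\overline h$ and $\underline h$ of (3) are thus finite. They satisfy (12) by monotonicity and continuity of $G$. Lemma 6 gives $\overline h=\underline h$. The other messages are continuous functions of delayed mirror messages, so they converge uniformly as well.

*(a) implies (b).* This is a special case.

*(b) implies (c).* Suppose that (4) fails with the constant $2$ at some $n$, with fields $h$. Choose the observation $b_i^*=b_i(n)$, that is, $\beta=h+G(h)$. On functions modulo constants, the derivative $DG(h)$ acts by

$$(Dg)_i=\mathbb E_{P_n}\Bigl[\sum_{j\ne i}g_j(\sigma_j)\Bigm|\sigma_i\Bigr].$$

This operator is self-adjoint for the scalar product $\sum_i\operatorname{Cov}_{P_n}(g_i,g_i')$. Its quadratic form is $\operatorname{Var}(\sum_ig_i)-\sum_i\operatorname{Var}g_i$. It therefore has an eigenvalue larger than $1$.

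In field coordinates, $DG(h)$ is a nonnegative matrix. By the Perron–Frobenius theorem, $DG(h)z=\mu z$ for some $\mu>1$ and some nonzero $z\ge0$. For small $\varepsilon>0$,

$$G(h+\varepsilon z)\ge G(h)+\varepsilon z,\qquad G(h-\varepsilon z)\le G(h)-\varepsilon z.$$

These inequalities follow from a first-order expansion on the coordinates where $z$ is positive, and from monotonicity on the others.

One round of the two-pass schedule is the map $y\mapsto\beta-G(y)$. It sends $\{y\ge h+\varepsilon z\}$ into $\{y\le h-\varepsilon z\}$, and conversely. A run started in either set does not converge. ∎

**Proof of Proposition 3.**

*Necessity.* We follow the construction of Chazan and Miranker [19], and allow couplings of arbitrary signs. Let $u$ be a fixed point with $L(u)z=\mu z$, where $\mu>1$ and $z\ge0$ is nonzero. Take as initial values two vectors

$$u^+\ge u+\varepsilon z,\qquad u^-\le u-\varepsilon z.\tag{14}$$

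Each updated message in (5) is monotone in each of its inputs. Compute a new $u^+$ by reading the inputs in which the update is increasing from $u^+$, and the others from $u^-$. Compute a new $u^-$ with the opposite choices.

For small $\varepsilon$, both operations preserve (14). As above, this follows from a first-order expansion where $z$ is positive, and from monotonicity elsewhere. Alternating the two operations gives a schedule with bounded delays under which mBP does not converge.

*Sufficiency.* Let $\Phi(u,h)$ be the parallel BP update when the mirror fields are held at $h$. This map is bounded and analytic. It is nondecreasing in both arguments because the couplings are positive.

Let $S$ select the messages that enter the mirrors. Any fixed point $u$ of $\Phi(\cdot,h)$ is a fixed point of mBP for the observation $\beta=h+Su$. With $B=\partial_u\Phi$ and $E=\partial_h\Phi$ at this point, the hypothesis reads

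$$\rho(L(u))\le1,\qquad L(u)=B+ES.$$

*Step 1: $\rho(B)<1$.* Otherwise, some irreducible diagonal block of $B$ has spectral radius at least $1$. This block contains a closed non-backtracking walk. Take a shortest path from the walk to a mirror. One can leave the walk along this path, turn back at the mirror, and resume the walk.

The block is therefore strictly contained in an irreducible block of $L(u)$. A proper principal submatrix of an irreducible nonnegative matrix has a strictly smaller spectral radius. Hence $\rho(L(u))>1$, a contradiction.

*Step 2: the map $G$.* The map $u\mapsto u-\Phi(u,h)$ has Brouwer degree $1$. By Step 1, $\det(I-B)>0$ at each of its zeros. As in [17], it follows that there is exactly one zero, $u(h)$. It is analytic in $h$ by the implicit function theorem. So $G(h)=Su(h)$ is bounded and analytic. It is also nondecreasing, since

$$DG=S(I-B)^{-1}E\ge0.$$

We claim that $\rho(DG)\le1$. If not, continuity gives $\mu>1$ with $\rho(S(\mu I-B)^{-1}E)=1$, because this spectral radius tends to $0$ as $\mu\to\infty$. Let $y$ be a Perron vector of that matrix, and put $z=(\mu I-B)^{-1}Ey$. Then $Sz=y\ne0$ and $L(u)z=Bz+Ey=\mu z$, a contradiction.

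*Step 3: condition (11).* Expanding $(I-B)^{-1}$ shows that $(DG)_{ij}$ is a sum, over the non-backtracking walks from $j$ to $i$, of products of derivatives $f'_{vw}$. At a BP fixed point, $H_v=x_{v\to w}+u_{w\to v}$ does not depend on $w$. The factors $\cosh H$ in (6) therefore telescope along each walk:

$$(DG)_{ij}=\frac{\cosh H_i}{\cosh H_j}\,W_{ij},\qquad W_{ij}=\sum_{\text{walks from }j\text{ to }i}\ \prod c_{vw}.$$

Reversing the walks shows that $W$ is symmetric, and $\rho(W)=\rho(DG)\le1$. Write $g_i(\sigma)=a_i\sigma+\text{const}$ and $y_i=a_i/\cosh H_i$. Then

$$\chi_n(g)=y^{\mathsf T}(I+W)y\le2|y|^2=2\sum_i\operatorname{Var}_{b_i(n)}g_i.$$

*Step 4: convergence.* Fix an observation and a schedule. The bounds (3) are finite and satisfy $\overline u\le\Phi(\overline u,\overline h)$. The iterates of $\Phi(\cdot,\overline h)$ started at $\overline u$ thus increase to its unique fixed point, so $\overline u\le u(\overline h)$. Likewise $\underline u\ge u(\underline h)$.

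The mirror rule gives $\overline h\le\beta-S\underline u$ and $\underline h\ge\beta-S\overline u$, and (12) follows. By Lemma 6, $\overline h=\underline h$. Therefore $\overline u=\underline u$, and mBP is convergent. ∎
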